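\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cfix}{C_{\mathrm{fix}}}
\newcommand{\Crand}{C_{\mathrm{rand}}}
\newcommand{\Cfd}{C_{\mathrm{FD}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Unbounded Gains From Random Schedules And Full-Duplex Operation In Gaussian Multiple Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares three capacities of a real Gaussian network with one source, one destination and $N$ single-antenna relays: the half-duplex capacity with a fixed schedule, the half-duplex capacity with a random (data-dependent) schedule, and the full-duplex capacity. We construct networks in which the second exceeds the first, and networks in which the third exceeds the second, by a factor of at least $(\log N)^{1/4-o(1)}$. The upper bounds hold for all codes. We then show that, if the network size is unrestricted, the three capacities can approach any proportions compatible with their obvious order. The networks are purpose-built and non-reciprocal, and their capacities are far below $N$ bits, so the known additive approximations are not contradicted. Those approximations have no constant-factor counterpart: neither the best fixed-schedule rate nor the cut-set bound is within a universal factor of the half-duplex capacity.
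\end{abstract}

\section{Introduction}

Relay nodes extend the range and the rate of wireless networks, but most radios cannot transmit and listen on the same resource. This raises two questions. How much capacity is lost through the half-duplex constraint, and how much more is lost if the listening times are laid down in advance? The relay model in which we study these questions goes back to \cite{vdM,CEG}.

Kramer \cite{Kramer} observed that the state of a half-duplex relay is part of its channel input and may depend on the data. Such a schedule is called \emph{random}. Its benefits in relay cascades were studied in \cite{Lutz,Zlatanov}. Rost and Fettweis \cite{RF} carried the idea to networks with $N$ relays. They derived partial decode-and-forward rates for random and fixed schedules and noted that these differ by at most $N+1$ bits. Their compress-and-forward and mixed protocols use fixed schedules.

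More recent work supports that choice through additive approximations, following \cite{ADT}. In complex Gaussian half-duplex networks, noisy network coding with a fixed schedule is within $2.021(N+2)$ bits of the cut-set bound \cite{CTKS}, and $N+1$ network states suffice for a constant gap \cite{CTK}. For full-duplex networks, a gap to the cut-set bound that is linear in $N$ is unavoidable \cite{WO}. Gaps of this size say little about large networks at moderate rates, where ratios matter. Multiplicative approximations are known for full-duplex networks of bounded degree \cite{ADT} and for full-duplex diamond networks, with a factor $14$ in the symmetric case and $O(\log^4N)$ in general \cite{ND}. To our knowledge, it has not been settled whether a fixed schedule always retains a constant fraction of the half-duplex capacity, or whether half-duplex relays always retain a constant fraction of the full-duplex capacity.

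We show that both statements fail for a single source and a single destination. Section~\ref{sec:model} introduces the model. Section~\ref{sec:array} presents a relay array that carries many independent messages, and in which each receiver must cancel interference for other receivers while it listens. A random schedule permits this at a constant rate per message, whereas fixed schedules do not. Section~\ref{sec:embed} embeds the array into a network with one source and one destination in such a way that a large ratio survives. Finally, Section~\ref{sec:compare} derives the two separations and determines the closure of the set of all capacity ratios.

\section{Network model, notation and definitions}\label{sec:model}

We write $[a;b]$ for the integers from $a$ to $b$ and take logarithms to base $2$. Mutual information, entropy and differential entropy are denoted by $I$, $H$ and $h$ \cite{CT}. A signal such as $X$ stands for a whole sequence, with components $X[i]$. The conditional total correlation of $V_1,\dots,V_K$ is
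\[
\Lambda(V_1,\dots,V_K|G)=\sum_{j=2}^K I(V_j;V_{[1;j-1]}|G).
\]
It does not depend on the order of the variables. Hence it bounds the total correlation of every subfamily, and it bounds $I(V_{\mathcal A};V_{\mathcal B}|G)$ for disjoint $\mathcal A$ and $\mathcal B$. If $Z$ has $\nu$ independent $\mathcal N(0,\sigma^2)$ components and is independent of $S$, then
\begin{equation}\label{eq:gauss}
h(S+Z)-h(Z)\le\frac\nu2\log\Bigl(1+\frac{\E\|S\|^2}{\nu\sigma^2}\Bigr)\le\frac{\log e}{2\sigma^2}\,\E\|S\|^2 .
\end{equation}

A network consists of the source $s=0$, the relays $[1;N]$ and the destination $d=N+1$. The source does not receive and the destination does not transmit. The channel output of node $v$ is
\[
\tilde Y_v[i]=\sum_{v'\ne v}\gamma_{vv'}X_{v'}[i]+Z_v[i].
\]
The real gains $\gamma_{vv'}$ are constant and known to all nodes. The noise samples are independent $\mathcal N(0,1)$. We say that $v$ \emph{hears} $v'$ if $\gamma_{vv'}\neq0$. A code of length $n$ must satisfy $\E\|X_v\|^2\le n$ at every node.

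The destination and every full-duplex relay observe $Y_v=\tilde Y_v$. A half-duplex relay has a state $M_v[i]\in\{L,T\}$. In state $L$ it sends $X_v[i]=0$ and observes $Y_v[i]=\tilde Y_v[i]$. In state $T$ it observes a constant.

\begin{definition}
In a code, $X_s$ is a function of the message $W$, and each relay input $X_v[i]$ is a function of $Y_v[1],\dots,Y_v[i-1]$. A half-duplex code has a \emph{random schedule} if $M_v[i]$ may depend on the same past observations. It has a \emph{fixed schedule} if all states are constants chosen together with the code.
\end{definition}

\begin{definition}
A rate $R$ is achievable if a uniform message of $nR$ bits can be recovered from $Y_d$ with average error probability tending to zero as $n\to\infty$. The suprema of the achievable rates with fixed schedules, random schedules and full-duplex relays are $\Cfix$, $\Crand$ and $\Cfd$.
\end{definition}

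Clearly $\Cfix\le\Crand\le\Cfd$.

\section{Neutralization in a relay array}\label{sec:array}

Fix integers $k\ge2$ and $D\ge1$, and put
\[
q=2^D,\qquad \Delta=16k,\qquad P=(q\Delta)^2 .
\]
The array has $K=k^2$ cells $(g,c)$, with row $g\in[1;k]$ and column $c\in[1;k]$. Each cell contains a \emph{feeder}, a \emph{beacon} and a \emph{canceller}. Let $F_{g,c}$, $B_{g,c}$ and $X_{g,c}$ be their inputs multiplied by $\sqrt P$, so that each has expected energy at most $nP$. Inside the array only the cancellers receive. Their channel outputs are
\begin{align}
\tilde Y_{g,c}&=\sum_{c'\ne c}F_{g,c'}+B_{g,c}+U_{g-1,c}+Z_{g,c},\label{eq:array}\\
U_{g,c}&=U_{g-1,c}+X_{g,c}-\sum_{c'\ne c}B_{g,c'},\qquad U_{0,c}=0.\label{eq:leak}
\end{align}
This is an acyclic network with gains in $\{0,\pm\sqrt P\}$.

The feeder and the beacon of a cell share a message intended for the canceller of that cell. The beacons interfere with all later rows, and $U_{g,c}$ is the interference that has accumulated in column $c$. A canceller can learn from the feeders what it must send to remove the contribution of its row. However, it must send this while its own beacon is active.

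\subsection{A neutralization protocol}

The protocol combines interference neutralization \cite{MDFT} with the decoding of modulo sums \cite{NG}. Suppose that each cell has a symbol $w_{g,c}\in[0;q-1]$. We use two slots.

In the first slot $F_{g,c}=\Delta w_{g,c}$ and all other nodes are silent. Each canceller rounds $\tilde Y_{g,c}/\Delta$ to the nearest integer and reduces it modulo $q$. Call the result $p_{g,c}\in[0;q-1]$.

In the second slot the feeders are silent, $B_{g,c}=\Delta w_{g,c}$ and $X_{g,c}=\Delta p_{g,c}$. A full-duplex canceller again rounds $\tilde Y_{g,c}/\Delta$ and reduces it modulo $q$, which gives its estimate $\hat w_{g,c}$.

For half-duplex cancellers we take $q=2$. If $p_{g,c}=0$, the required input is zero, so the canceller listens and forms the same estimate. If $p_{g,c}=1$, it transmits and declares an erasure. Listening during the zero symbol is the device of \cite{Kramer,Lutz,Zlatanov}. Here no node decodes the resulting schedule, which serves only to neutralize interference.

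\begin{theorem}\label{th:arrayach}
Let the cancellers be full-duplex, or let $D=1$ and let them be half-duplex with a random schedule. Then independent uniform messages of $D\lfloor n'/4\rfloor$ bits per cell can be delivered in $2n'$ channel uses, with error probability tending to zero as $n'\to\infty$.
\end{theorem}

\begin{proof}
All amplitudes are at most $q\Delta=\sqrt P$, so the power constraints hold. Let the symbols be independent and uniform. Let $E$ indicate that at least one of the $2k^2$ noise samples in the two slots has modulus at least $\Delta/2$. Then $E$ is independent of the symbols, and Chebyshev's inequality gives $\Pr\{E=1\}\le1/32$.

If $E=0$, then $p_{g,c}\equiv\sum_{c'\ne c}w_{g,c'}\pmod q$ in every cell. By (\ref{eq:leak}), every $U_{g,c}$ in the second slot is then a multiple of $q\Delta$, so every estimate that is formed is correct. In the half-duplex case, given $E=0$, the erasure has probability $1/2$ and is independent of $w_{g,c}$. In both cases
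\[
I(w_{g,c};\hat w_{g,c})\ge I(w_{g,c};\hat w_{g,c}|E)-H(E)\ge\frac{31}{64}D-0.201>\frac D4 .
\]
Now use $n'$ first slots followed by $n'$ second slots, and draw an independent uniform random codebook for each cell. Over this ensemble each cell sees the memoryless channel from $w_{g,c}$ to $\hat w_{g,c}$. The usual random coding argument and a union bound over the cells complete the proof.
\end{proof}

\subsection{An upper bound for half-duplex cancellers}

Later the cells will be supplied by a common source, so we need a bound that tolerates dependent data. Let $G$ and $V_{g,c}$, $(g,c)\in[1;k]^2$, be arbitrary random variables, jointly independent of the canceller noises. Let $(F_{g,c},B_{g,c})$ be a function of $G$, $V_{g,c}$ and a private noise of the cell. The private noises are independent of each other and of all the preceding variables. The encoders of the cancellers may depend on $G$, and a schedule is called fixed if it is determined by $G$. The power constraints need only hold on average over all variables.

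The idea of the bound is that a listening canceller cannot cancel. Apart from a small budget per row, whatever it learns raises the entropy of the interference in its column, and this entropy is limited by the power. The telescoping argument resembles the acyclic-subgraph bound of index coding \cite{BBJK}.

\begin{theorem}\label{th:arrayconv}
Let the cancellers be half-duplex, and let $\Lambda$ be the total correlation of the $V_{g,c}$ given $G$. For every block length $n$,
\begin{equation}\label{eq:arrayconv}
\sum_{g,c}I(V_{g,c};Y_{g,c}|G)\le n\Gamma+3K\Lambda,
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}k\log(6k^4P)&\text{for fixed schedules,}\\ k\log(6k^4P)+2k^2&\text{for random schedules.}\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\Lambda<\infty$. All information quantities are conditioned on $G$, which we omit. Append the private noise of each cell to $V_{g,c}$. This leaves $\Lambda$ unchanged and does not decrease the left-hand side of (\ref{eq:arrayconv}). Now $F_{g,c}$ and $B_{g,c}$ are functions of $V_{g,c}$, and $U_{g-1,c}$ is a function of the data and canceller noises of the rows before $g$.

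Fix a cell and write $V$, $X$, $Y$, $Z$ and $M$ for its data, canceller input, observation, noise and state sequence. Let $V'$ collect the data of the other cells in row $g$.

\emph{Step 1: Removing the feeders.}
Put $J=B_{g,c}+U_{g-1,c}+Z$, and let $J_L$ be $J$ with its components at transmit times blanked. Then $Y$ is a function of $(V',M,J_L)$. Moreover,
\[
I(V;V'|M,J_L)\le I(V,J;V'|M)\le I(V,J;V')+H(M)\le\Lambda+H(M),
\]
because $(V,J)$ depends only on data other than $V'$ and on independent noise.

Let $S_g=\sum_{c'}B_{g,c'}$. By (\ref{eq:leak}),
\[
U_{g,c}+S_g+Z=J+X .
\]
Since $X$ vanishes at listening times, $J_L$ is a function of $M$ and $J+X$. This is the only use of the half-duplex constraint. We obtain
\begin{align}
I(V;Y)&\le I(V;M,J_L)+I(V;V'|M,J_L)\notag\\
&\le I(V;U_{g,c}+S_g+Z)+\Lambda+2H(M).\label{eq:step1}
\end{align}

\emph{Step 2: Separating row and column.}
Introduce one auxiliary noise sequence $Z'_c$ per column and one sequence $Z''_g$ per row. Their components are independent $\mathcal N(0,1/k)$ and independent of everything else. Define
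\[
Q_{g,c}=U_{g,c}+Z'_c,\qquad \tilde S_g=S_g+Z''_g,\qquad \hat Z=Z-Z'_c-Z''_g,\qquad A=(V,V',Z''_g).
\]
Then $U_{g,c}+S_g+Z=Q_{g,c}+\tilde S_g+\hat Z$, and $(V,\tilde S_g)$ is a function of $A$. Hence
\begin{equation}\label{eq:step2}
I(V;U_{g,c}+S_g+Z)\le I(V;\tilde S_g)+I(A;Q_{g,c},\hat Z).
\end{equation}

\emph{Step 3: Entropy growth in the column.}
By (\ref{eq:array}), $\tilde Y_{g,c}$ equals $Q_{g-1,c}+\hat Z$ plus a function of $A$. Thus $X[i]$ is a function of $A$ and of the components of $(Q_{g-1,c},\hat Z)$ before time $i$. By (\ref{eq:leak}), for each value of $A$ the map
\[
(Q_{g-1,c},\hat Z)\mapsto(Q_{g,c},\hat Z)
\]
shifts each component of the first sequence by a measurable function of earlier components. Such a map is a bijection of $\mathbb R^{2n}$ and preserves Lebesgue measure, by Fubini's theorem. Therefore
\begin{align*}
h(Q_{g,c},\hat Z|A)&=h(Q_{g-1,c}|A)+h(\hat Z|Q_{g-1,c},A)\\
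&\ge h(Q_{g-1,c})-\Lambda+h(Z).
\end{align*}
For the first term we used $I(A;Q_{g-1,c})\le\Lambda$, which holds because $A$ and $Q_{g-1,c}$ involve disjoint rows and independent noises. For the second term we conditioned further on $Z'_c$ and used that $Z$ is independent of $(U_{g-1,c},A,Z'_c)$. All these entropies are finite, since the variables have finite power and contain nondegenerate independent Gaussian noise.

We also have $h(Q_{g,c},\hat Z)\le h(Q_{g,c})+h(\hat Z)$ and $h(\hat Z)-h(Z)=\frac n2\log(1+2/k)$. It follows that
\begin{equation}\label{eq:step3}
I(A;Q_{g,c},\hat Z)\le h(Q_{g,c})-h(Q_{g-1,c})+\Lambda+\frac nk\log e .
\end{equation}

\emph{Step 4: Summation.}
In each row $\E\|S_g\|^2\le k^2nP$, so the chain rule and (\ref{eq:gauss}) give
\[
\sum_cI(V_{g,c};\tilde S_g)\le\Lambda+I(V_{g,[1;k]};\tilde S_g)\le\Lambda+\frac n2\log(1+k^3P).
\]
In each column the entropy differences in (\ref{eq:step3}) telescope. Since $U_{k,c}$ is a signed sum of $k^2$ inputs,
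\[
h(Q_{k,c})-h(Q_{0,c})\le\frac n2\log(1+k^5P).
\]
Combining (\ref{eq:step1})--(\ref{eq:step3}) and summing over the cells yields
\[
\sum_{g,c}I(V_{g,c};Y_{g,c})\le nk\log(2e\,k^4P)+(2k^2+k)\Lambda+2\sum_{g,c}H(M_{g,c}).
\]
Finally, $H(M_{g,c})=0$ for a fixed schedule and $H(M_{g,c})\le n$ in general.
\end{proof}

For independent messages and $D=1$, the sum rate is thus $O(k\log k)$ with fixed schedules and at least $k^2/8$ with a random one. For $D=k$, it is $O(k^2)$ with random schedules and at least $k^3/8$ with full-duplex cancellers.

\section{A network with one source and one destination}\label{sec:embed}

Attaching a single array to a common source and a common destination would destroy these separations. The source could hand each canceller its message through the feeders of other cells, and the destination could process all canceller outputs jointly. Both forms of cooperation have to be prevented.

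The closest earlier construction is due to Wydaeghe \cite{Wyd}, who embeds interference channels into full-duplex Gaussian relay networks to prove uncomputability. It has a noisy link at the entrance of each branch, a receiver shared by two relays at the exit, and a converse with a total-correlation penalty. Our embedding has counterparts of these three elements. In \cite{Wyd}, independence and agreement are forced by operating close to the link capacities. We need a converse at a vanishing fraction of those capacities, where the links have room for much redundant information. We therefore let every message pass through many arrays, in which it meets all possible combinations of other messages.

\subsection{Construction and protocol}

Number the cells by $j\in[1;K]$ and put $m=240k^8$. The network $\mathcal N(k,D)$ has the following nodes, and no links other than those listed.
\begin{enumerate}
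\item For $j\in[1;K]$ and $t\in[1;m]$, the \emph{distributor} $(j,t)$ hears the source with gain $q^{Km}$.
\item The \emph{store} $(j,t)$ hears distributor $(j,t)$ with gain $q$.
\item For every $\tau\in[1;m]^K$ there is a copy of the array. The feeder and the beacon of its cell $j$ hear store $(j,\tau_j)$ with gain $q$.
\item For $u\in[1;D]$, the \emph{helper} $(\tau,j,u)$ hears canceller $j$ of copy $\tau$ with gain $q$.
\item The \emph{collector} $(j,t,u)$ hears each of the $m^{K-1}$ helpers $(\tau,j,u)$ with $\tau_j=t$, with gain $m^{1-K}$.
\item The destination hears every collector with gain $q^{Km}$.
\end{enumerate}
The network is acyclic and has
\begin{equation}\label{eq:size}
N=(3+D)Km^K+(2+D)Km
\end{equation}
relays. A collector receives the average of its helpers' inputs in unit noise. We call $R_0=KmD/32$ the \emph{nominal rate} of the network.

\begin{theorem}\label{th:netach}
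The network $\mathcal N(k,D)$ satisfies $\Cfd\ge R_0$. If $D=1$, it satisfies $\Crand\ge R_0$.
\end{theorem}

\begin{proof}
Split the message into $Km$ independent parts $W_{j,t}$, each consisting of $D$ pieces of $\lfloor n'/4\rfloor$ bits. We use eight phases of length $n'$.

In phase 1 the source sends the whole message to the distributors. In phase 2 distributor $(j,t)$ sends $W_{j,t}$ to its store. In phase 3 the store sends it to its feeders and beacons. In phases 4 and 5 every copy runs the protocol of Theorem~\ref{th:arrayach}. In phase 6 every canceller sends its decoded message to its helpers. The links used outside the arrays suffice, since a gain $q$ gives a capacity above $D$ and a gain $q^{Km}$ gives a capacity above $KmD$.

In phase 7 all helpers of collector $(j,t,u)$ send piece $u$ of $W_{j,t}$ with the same codebook. If they have decoded correctly, the collector sees a channel with gain one, whose capacity is $1/2>1/4$. In phase 8 the collectors take turns sending to the destination.

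A union bound over the finitely many nodes shows that the error probability tends to zero. The rate tends to $KmD/32$. Except for the cancellers in phase 5, every node follows a fixed half-duplex schedule.
\end{proof}

\subsection{An upper bound for all codes}

The proof uses two known ideas. Revealing a small random subset of a family of random variables makes a few further random members almost independent \cite{Montanari,RT}. We apply this to the stores. Also, an average of many vectors is close to the average of a small sample, as in Maurey's argument \cite{Pisier}. We apply this to the helpers.

\begin{theorem}\label{th:netconv}
Consider any code of length $n$ on $\mathcal N(k,D)$ in which the cancellers are half-duplex. All other relays may be full-duplex, and $W$ may be any random variable independent of the noises. With $\Gamma$ from (\ref{eq:Gamma}), for every $\ell\in[1;k]$,
\begin{equation}\label{eq:netconv}
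\frac1nI(W;Y_d)\le32R_0\Bigl(\frac{\ell\,\Gamma}{KD}+\frac2\ell\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $V_{j,t}$ be the channel output sequence of store $(j,t)$, which determines its input. Let $\Phi_{\tau,j}\in\mathbb R^{nD}$ collect the inputs of the helpers $(\tau,j,u)$, $u\in[1;D]$, so that $\E\|\Phi_{\tau,j}\|^2\le nD$. The channel outputs of the collectors $(j,t,u)$, $u\in[1;D]$, form the vector
\[
\Psi_{j,t}=\bar\Phi_{j,t}+Z_{j,t},\qquad \bar\Phi_{j,t}=m^{1-K}\sum_{\tau:\,\tau_j=t}\Phi_{\tau,j}.
\]
Let $h_0=h(Z_{j,t})$. By (\ref{eq:gauss}), the entropy of each $V_{j,t}$ exceeds that of its noise by at most $\frac n2\log(1+q^2)\le2nD$. Likewise $h(\Psi_{j,t})-h_0\le nD/2$.

\emph{Step 1: Revealing a few stores.}
Let $\pi=(\pi_1,\dots,\pi_K)$ consist of independent uniform permutations of $[1;m]$, independent of everything else. For a \emph{position} $i\in[1;m]$ put
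\[
\tau^i=(\pi_1(i),\dots,\pi_K(i)),\qquad V^i_j=V_{j,\pi_j(i)},\qquad \Psi^i_j=\Psi_{j,\pi_j(i)} .
\]
Write $V^i$ and $\Psi^i$ for the tuples over all $j$, and $V^i_{-j}$ for $V^i$ without its $j$-th entry. Every information quantity conditioned on $\pi$ is an average over $\pi$. It is therefore unchanged when positions are relabelled, separately in each coordinate $j$. We refer to this property as \emph{symmetry}.

Put $r_0=40k^7$, so that $r_0<m-\ell$, and let $\Theta=(V^{m-\ell},\dots,V^m,\Psi^m)$. The noises of the stores in $\Theta$ are independent of the distributor inputs and of $V^1,\dots,V^{r_0}$. The collector noises are independent of all store outputs and helper inputs. The entropy bounds above thus give
\[
I(\Theta;V^1,\dots,V^{r_0}|\pi)\le2nDK(\ell+1)+\tfrac12nDK\le5nDK\ell .
\]
By the chain rule there is an $r\in[0;r_0-1]$ such that $G=(\pi,V^1,\dots,V^r)$ satisfies
\begin{equation}\label{eq:pin}
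I(\Theta;V^{r+1}|G)\le n\delta,\qquad\delta=5DK\ell/r_0 .
\end{equation}
From now on we relabel only positions above $r$, which leaves the revealed stores unchanged.

\emph{Step 2: One copy.}
Exchange the positions $m$ and $r+1$ in the coordinates before $j$. By symmetry and (\ref{eq:pin}),
\[
I(V^m_j;V^m_{[1;j-1]}|G)=I(V^m_j;V^{r+1}_{[1;j-1]}|G)\le n\delta .
\]
Hence $\Lambda(V^m|G)\le nK\delta$. Theorem~\ref{th:arrayconv} applies to copy $\tau^m$, with the receiver noises of its feeders and beacons as the private noises. Let $I_j$ be the mutual information, given $G$, between $V^m_j$ and the observation of canceller $j$ of this copy. Then
\begin{equation}\label{eq:onecopy}
\sum_{j=1}^KI_j\le n\Gamma+3nK^2\delta .
\end{equation}

\emph{Step 3: A sample of copies.}
Fix $j$ and abbreviate $V=V^m_j$, $\Psi=\Psi^m_j$ and $\bar\Phi=\bar\Phi_{j,\pi_j(m)}$. For $i\in[1;\ell]$ let $\sigma^i$ be $\tau^{m-i}$ with its $j$-th coordinate replaced by $\pi_j(m)$. Run a replica of copy $\sigma^i$ and its helpers, with the same encoders and the same store signals but with fresh independent noises. Let $\Phi^i$ be the helper vector of cell $j$ in this replica. It is a function of $\pi$, $V$, $V^{m-i}_{-j}$ and fresh noise.

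Exchanging the positions $m-i$ and $m$ in all coordinates other than $j$ turns $\sigma^i$ into $\tau^m$. Helper inputs are noisy functions of the canceller's observation, so
\[
I(\Phi^i;V|G)\le I_j .
\]
Next, data processing gives
\[
I(\Phi^i;\Psi,\Phi^1,\dots,\Phi^{i-1}|V,G)\le I(V^{m-i}_{-j};\Psi,V^{m-1}_{-j},\dots,V^{m-i+1}_{-j}|V,G).
\]
Exchange the positions $m-i$ and $r+1$ in all coordinates other than $j$. This replaces $V^{m-i}_{-j}$ by $V^{r+1}_{-j}$ and leaves the other variables unchanged. Apart from $G$, those variables are all part of $\Theta$. The right-hand side is therefore at most $n\delta$, by (\ref{eq:pin}). Consequently
\begin{equation}\label{eq:sampleinfo}
I(\Phi^1,\dots,\Phi^\ell;\Psi|G)\le\sum_{i=1}^\ell I(\Phi^i;V,\Psi,\Phi^1,\dots,\Phi^{i-1}|G)\le\ell(I_j+n\delta).
\end{equation}

\emph{Step 4: The sample approximates the collector signal.}
Let $\hat\Phi=\frac1\ell\sum_i\Phi^i$, and let $\mathbf V$ denote all store outputs. Put $\mu(\tau)=\E[\Phi_{\tau,j}|\mathbf V]$, and let $\bar\mu$ be the average of $\mu(\tau)$ over all $\tau$ with $\tau_j=\pi_j(m)$. Different copies are independent given $\mathbf V$, so
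\[
\E\|\bar\Phi-\bar\mu\|^2\le nD/m^{K-1}\le nD/m .
\]
Given $\mathbf V$ and $\pi_j(m)$, each $\Phi^i$ has mean $\bar\mu$. Hence $\E\|\Phi^i-\bar\mu\|^2\le nD$.

For $i\ne i'$, the pair $(\sigma^i,\sigma^{i'})$ is uniform among the pairs that differ in each of the $K-1$ coordinates other than $j$. Its transition matrix is a tensor power of $(\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id})/(m-1)$. On the orthogonal complement of the constants, all eigenvalues of this tensor power have modulus at most $1/(m-1)$. Thus
\[
\E\langle\Phi^i-\bar\mu,\Phi^{i'}-\bar\mu\rangle=\E\langle\mu(\sigma^i)-\bar\mu,\mu(\sigma^{i'})-\bar\mu\rangle\le\frac{nD}{m-1}.
\]
Given $(\mathbf V,\pi)$, the vector $\bar\Phi-\bar\mu$ is centered and independent of $\hat\Phi$. Since $m-1\ge6\ell$,
\[
\E\|\bar\Phi-\hat\Phi\|^2\le nD\Bigl(\frac1\ell+\frac2{m-1}\Bigr)\le\frac{4nD}{3\ell}.
\]
By (\ref{eq:gauss}) and $\frac23\log e<1$,
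\[
h(\Psi|\Phi^1,\dots,\Phi^\ell,G)-h_0\le h(\Psi-\hat\Phi)-h_0\le nD/\ell .
\]
Adding (\ref{eq:sampleinfo}) gives
\begin{equation}\label{eq:collector}
h(\Psi^m_j|G)-h_0\le\ell I_j+n\ell\delta+nD/\ell .
\end{equation}
By symmetry the same bound holds at every position above $r$.

\emph{Step 5: Summation.}
The destination observes a noisy function of the collector outputs. Therefore
\begin{align*}
I(W;Y_d)&\le I(W;V^1,\dots,V^r|\pi)+I(W;\Psi^1,\dots,\Psi^m|G)\\
&\le2nDKr+\sum_{i=1}^m\sum_{j=1}^K\bigl(h(\Psi^i_j|G)-h_0\bigr).
\end{align*}
Each term with $i\le r$ is at most $nD/2$. For the other terms we use (\ref{eq:collector}) and (\ref{eq:onecopy}). This yields
\[
\frac{I(W;Y_d)}{nKmD}\le\frac{\ell\,\Gamma}{KD}+\frac1\ell+\frac{3r_0}m+\frac{4\ell K\delta}D .
\]
Here $3r_0/m=1/(2k)$ and $4\ell K\delta/D=20\ell^2K^2/r_0\le1/(2k)$. Since $\ell\le k$ and $KmD=32R_0$, the bound (\ref{eq:netconv}) follows.
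\end{proof}

\section{A comparison of the three capacities}\label{sec:compare}

\subsection{Two separations}

It remains to choose $D$ and $\ell$. Put $\varepsilon_k=1280\sqrt{(\log k)/k}$.

\begin{corollary}[to Theorems \ref{th:netach} and \ref{th:netconv}]\label{cor:sep}
For every $k\ge2$,
\begin{align*}
\Cfix\le\varepsilon_kR_0\le\varepsilon_k\Crand&\qquad\text{in }\mathcal N(k,1),\\
\Crand\le\varepsilon_kR_0\le\varepsilon_k\Cfd&\qquad\text{in }\mathcal N(k,k).
\end{align*}
In particular, the suprema of $\Crand/\Cfix$ and of $\Cfd/\Crand$ over networks with $N$ relays and positive capacities are both at least $(\log N)^{1/4-o(1)}$.
\end{corollary}

\begin{proof}
For $D=1$ and fixed schedules, $\Gamma=k\log(6144k^6)\le19k\log k$. Take $\ell=\lceil\sqrt{k/\log k}\,\rceil$. The bracket in (\ref{eq:netconv}) is then at most $40\sqrt{(\log k)/k}$.

For $D=k$ and random schedules, $\Gamma=k\log(1536k^64^k)+2k^2\le16k^2$. Take $\ell=\lceil\sqrt k\,\rceil$. The bracket is then at most $34/\sqrt k$.

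In both cases
\begin{equation}\label{eq:small}
I(W;Y_d)\le n\varepsilon_kR_0 .
\end{equation}
Fano's inequality and Theorem~\ref{th:netach} give the two chains of inequalities. By (\ref{eq:size}), $\log N=\Theta(k^2\log k)$ in both families. Intermediate values of $N$ are reached by adding isolated relays.
\end{proof}

Hence no protocol with a fixed schedule attains a universal positive fraction of the half-duplex capacity of Gaussian networks. This includes the fixed-schedule protocols of \cite{RF} and noisy network coding as used in \cite{CTKS}. There is no conflict with the additive statements in those papers, because $R_0$ is polynomial in $k$ while $N$ is exponential.

\subsection{All possible proportions}

Placing the two families side by side, we can show that the obvious order is the only restriction on the proportions of the three capacities, up to closure.

\begin{theorem}\label{th:triangle}
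Over all networks of Section~\ref{sec:model} with $\Cfd>0$ and any number of relays, the closure of the set of pairs $(\Cfix/\Cfd,\ \Crand/\Cfd)$ is the triangle
\[
\{(\alpha,\beta):0\le\alpha\le\beta\le1\}.
\]
Acyclic networks suffice.
\end{theorem}

\begin{proof}
Every pair lies in the triangle. For the other inclusion, fix $k$ and $\eta\in(0,1)$. Take finitely many disjoint branches of three types: a single link of capacity and nominal rate $1$, the network $\mathcal N(k,1)$, and the network $\mathcal N(k,k)$. Let $x$, $y$ and $z$ be the total nominal rates of the three types.

The source and the destination of each branch become relays, called its entry and its exit. Every entry hears a new source over a strong link. The exit of branch $b$ is followed by a chain of three links through two new relays to a new destination. The first and third links are strong, and the middle link has capacity equal to the nominal rate $R_b$ of the branch.

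Let $\tilde Y_b$ be the channel output at the end of the middle link. The $\tilde Y_b$ are independent given $W$, and $Y_d$ is a noisy function of them. Hence
\[
I(W;Y_d)\le\sum_bI(W;\tilde Y_b).
\]
Each term is at most $nR_b$. We may also apply (\ref{eq:small}) to a branch, taking as its message $W$ together with the noise at its entry. The term is thus at most $n\varepsilon_kR_b$ for the second type under fixed schedules, and for the third type under all half-duplex schedules.

For the lower bounds, pipeline the transmission over many blocks. A small fraction of each block serves the strong hops one after another, which is possible if their gains are large enough. In the rest of the block all branches and middle links work simultaneously. During that time each entry, each exit and each new relay only transmits or only listens. For sufficiently large strong gains, Theorem~\ref{th:netach} and the upper bounds above give
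\begin{align*}
(1-\eta)x&\le\Cfix\le x+\varepsilon_k(y+z),\\
(1-\eta)(x+y)&\le\Crand\le x+y+\varepsilon_kz,\\
(1-\eta)(x+y+z)&\le\Cfd\le x+y+z .
\end{align*}
For every $k$, the numbers of branches can be chosen so that $(x,y,z)/(x+y+z)$ is arbitrarily close to $(\alpha,\beta-\alpha,1-\beta)$. Letting $k\to\infty$ and $\eta\to0$ completes the proof.
\end{proof}

Near the corner $(0,1)$, half-duplex relays with a random schedule attain almost the entire full-duplex capacity, while every fixed schedule attains almost none of it.

\subsection{Relation to the cut-set bound}

An elementary averaging argument shows that cut-set bounds cannot detect these losses. Let
\[
\bar C_{\mathrm{FD}}=\sup\min_\Omega I(X_\Omega;Y_{\Omega^c}|X_{\Omega^c}),\qquad
\bar C_{\mathrm{fix}}=\sup\min_\Omega I(X_\Omega;Y_{\Omega^c}|X_{\Omega^c},M)
\]
be the usual single-letter bounds for full-duplex relays and for fixed schedules. The cuts $\Omega$ contain $s$ but not $d$. The suprema are over distributions with unit average power. In the second bound, $M$ comprises the relay states and a state that allows the source to remain silent, as in \cite{RF}.

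\begin{proposition}\label{prop:cut}
Every network of Section~\ref{sec:model} satisfies $\bar C_{\mathrm{fix}}\ge\bar C_{\mathrm{FD}}/4$.
\end{proposition}

\begin{proof}
Fix a full-duplex input distribution. Assign every node independently, with probability $1/2$ each, to a set $\mathcal T$ or $\mathcal L$. Nodes in $\mathcal T$ send $\sqrt2X_v$ and nodes in $\mathcal L$ are silent, so the power constraints hold. If $d\in\mathcal T$, we merely discard its output.

Fix $\Omega$. For $\mathcal A\subseteq\Omega$ and $\mathcal B\subseteq\Omega^c$, let $\gamma_{\mathcal B\mathcal A}$ be the corresponding gain matrix and put
\[
f(\mathcal A,\mathcal B)=I(X_{\mathcal A};\sqrt2\gamma_{\mathcal B\mathcal A}X_{\mathcal A}+Z_{\mathcal B}|X_{\Omega^c}).
\]
Conditioning on all of $X_{\Omega^c}$ can only reduce the output entropy. The half-duplex value of the cut is therefore at least $\E f(\Omega\cap\mathcal T,\Omega^c\cap\mathcal L)$.

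The assignment splits $\Omega$ into $\mathcal A_1,\mathcal A_2$ and $\Omega^c$ into $\mathcal B_1,\mathcal B_2$. Consider the four outputs that define the $f(\mathcal A_a,\mathcal B_b)$, with independent noises. Adding the two outputs for each $\mathcal B_b$ and dividing by $\sqrt2$ reproduces the full-duplex channel across the cut. Hence
\[
I(X_\Omega;Y_{\Omega^c}|X_{\Omega^c})\le\sum_{a,b}f(\mathcal A_a,\mathcal B_b)
\]
for the full-duplex outputs. The four terms have the same expectation.
\end{proof}

Together with Corollary~\ref{cor:sep}, this gives $\Crand\le4\varepsilon_k\bar C_{\mathrm{fix}}$ in $\mathcal N(k,k)$. The half-duplex capacity, even with random schedules, can thus be an arbitrarily small fraction of the fixed-schedule cut-set bound.

\section{Summary and outlook}

We have shown that neither fixing the schedule nor imposing the half-duplex constraint has a bounded multiplicative cost in Gaussian relay networks with one source and one destination. Up to closure, the three capacities can stand in any proportion allowed by $\Cfix\le\Crand\le\Cfd$. The embedding of Section~\ref{sec:embed} uses the array only through Theorems~\ref{th:arrayach} and~\ref{th:arrayconv}, so it may also be useful for transferring other separations from several messages to one.

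We have not determined how fast the worst-case ratios grow. Our lower bound is only a power of $\log N$, because the embedding contains a copy of the array for every combination of stores. Whether polynomial growth is possible remains open. The construction also relies on one-directional links and on very unequal gains, and it leaves open whether the ratios are bounded for reciprocal networks with equal powers or for geometric path-loss models.

\end{document}
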